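\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pik}{\overline{\pi}_{k}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lag}{\operatorname{Lag}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Expected Batch Optimal Transport Plans:\\ Optimal Dimension-Free Rates at Every Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

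\begin{document}
\maketitle

\begin{abstract}
Flow matching is often trained on pairs obtained by solving optimal transport (OT) on random batches of size $k$. The law of such a pair is the expected batch OT plan $\pik$. For a Gaussian source and a fixed target with $M$ atoms, its rate of convergence to the OT plan $\pi^\star$ as $k\to\infty$ is known. We determine the worst-case error at every finite $k$. In any dimension, and for any atoms and weights, we prove that $W_2^2(\pik,\pi^\star)\le2\log\bigl(1+\frac{2(M-1)}{k+1}\bigr)$. If the atoms lie in a ball of radius $R$, the cost bias is at most a universal constant times $R\log(1+M/k)/\sqrt{\log M}$. Both bounds are optimal up to universal constants for all $k\ge1$ and $M\ge3$. We also prove a finite-batch bound of order $k^{-3/2}$ on $W_2^2(\pik,\pi^\star)$, whose constant depends only on the smallest weight. The main new tool is a transport-entropy inequality for Laguerre cells. The bounds carry over to the probability path and the terminal map of flow matching.
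\end{abstract}

\section{Introduction}

Optimal transport (OT) between large datasets is expensive. A standard remedy is to solve it on random batches and average the solutions \citep{fatras}. In flow matching (FM) \citep{lipman,liu}, training on pairs matched in this way gives straighter flows than training on independent pairs \citep{pooladian,tong}. The law of one matched pair, for batch size $k$, is the expected batch OT plan $\pik$ studied by \citet{boite}. In generative modeling the source $\mu$ is Gaussian and the target $\nu$ has a finite number $M$ of atoms.

In this setting, \citet{boite} proved that the cost of $\pik$ exceeds the optimal cost by $O(k^{-1})$. They deduced that $W_2^2(\pik,\pi^\star)=O(k^{-1/2})$, where $\pi^\star$ is the OT plan. The first constant is not explicit, and the second also grows with $M$, with the diameter of the support and with the inverse separation of the atoms. \citet{jeon} then found the exact asymptotics of the plan: for a class of log-concave sources, $k^{3/2}W_2^2(\pik,\pi^\star)$ converges to a positive limit, expressed through the facets of the Laguerre diagram.

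These results fix the target and let $k$ tend to infinity. They do not say how large $k$ must be, and in applications $k$ is usually smaller than $M$, the dimension is in the thousands, and some atoms nearly coincide. Empirical process methods give finite-sample bounds of order $\sqrt{M/k}$ for bounded costs \citep{hundrieser}, but these miss the $1/k$ decay of the bias. How far from optimal can minibatch OT be at a given batch size, and does the answer involve the dimension or the geometry of the data?

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:cost}, we show that the largest cost bias over targets with $M$ atoms in a ball of radius $R$ is of order $R\log(1+M/k)/\sqrt{\log M}$, for all $k\ge1$ and $M\ge2$. We also obtain the explicit bound $4R(M-1)/k$ and, for each fixed target, the exact constant in the $O(k^{-1})$ rate.
\item In Section~\ref{sec:plan}, we prove our main result,
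\[
W_2^2(\pik,\pi^\star)\le2\log\Bigl(1+\frac{2(M-1)}{k+1}\Bigr),
\]
with no assumption on the dimension, the atoms or the weights. We give a matching lower bound, which shows that the rate $k^{-3/2}$ of \citet{jeon} is not uniform, even over targets with three atoms. We then show that light atoms are the only obstruction: if all weights are bounded below, a $k^{-3/2}$ bound holds for every $k$, uniformly in the dimension and in the positions of the atoms.
\item In Sections~\ref{sec:assign} and~\ref{sec:fm}, we show that the atom assigned by a batch differs from the optimal one by $R\min\{1,\sqrt{M/k}\}$ on average in the worst case, and we transfer our upper bounds to FM.
\end{enumerate}
Our starting point is a Dirichlet averaging identity for random matchings due to \citet{xu}, recalled in Lemma~\ref{lem:dirichlet}. It reduces these questions to the stability of semidiscrete OT under a change of weights, for which we prove new dimension-free estimates.

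\section{Background on semidiscrete and minibatch optimal transport}\label{sec:background}

Throughout, $\mu=\mathcal N(0,I_d)$ has density $\varphi$, and $\mu_E$ is $\mu$ conditioned on a set $E$. The target is $\nu=\sum_{j=1}^Mq_j\delta_{v_j}$, with distinct atoms and $q_{\min}=\min_jq_j>0$. The cost is $\nm{x-y}^2$. We write $\mathcal D_M$ for the class of targets with at most $M$ atoms, in any dimension, and $\mathcal D_M(R)$ for those supported in a ball of radius $R$. The letter $K$ denotes universal positive constants, and $a\asymp b$ means $b/K\le a\le Kb$.

\subsection{Reminders on semidiscrete optimal transport}

We fix the atoms and vary the weights. Let $\Sigma_M$ be the probability simplex, with vertices $e_1,\dots,e_M$. For $p\in\Sigma_M$, let $T_p$ and $\pi_p$ be the OT map and the OT plan from $\mu$ to $\nu_p=\sum_jp_j\delta_{v_j}$. Thus $T^\star=T_q$ and $\pi^\star=\pi_q$. For $\psi\in\R^M$, the Laguerre cells and their masses are
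\[
\Lag_j(\psi)=\{x:\ \ip{x}{v_j}-\psi_j\ge\ip{x}{v_i}-\psi_i\ \text{for all }i\},\qquad G_j(\psi)=\mu(\Lag_j(\psi)).
\]
If all $p_j>0$, there is a unique $\psi(p)\in\one^\perp$ with $G(\psi(p))=p$, and $T_p=v_j$ almost everywhere on $C_j(p)=\Lag_j(\psi(p))$. The map $G$ is $\mathcal C^1$ near $\psi(p)$, and its derivative there is $-H_p$, where $H_p$ is the symmetric matrix given by
\begin{equation}\label{eq:laplacian}
\theta^\top H_p\theta=\sum_{i<j}\frac{(\theta_i-\theta_j)^2}{\nm{v_i-v_j}}\int_{C_i(p)\cap C_j(p)}\varphi\dd\mathcal H^{d-1}.
\end{equation}
This matrix is positive definite on $\one^\perp$. These facts go back to \citet{kmt} for compactly supported sources; for the Gaussian, see \citet{genans} and \citet[Lemma~7(a)]{jeon}. If some $p_j$ vanish, we discard the corresponding atoms and use the same notation.

Set $\Psi(p)=\int\ip{x}{T_p(x)}\dd\mu(x)$, so that $W_2^2(\mu,\nu_p)=d+\sum_jp_j\nm{v_j}^2-2\Psi(p)$. The function $\Psi$ is continuous on $\Sigma_M$. By duality,
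\[
\Psi(p)=\inf_{\psi}\Bigl\{\int\max_j\bigl(\ip{x}{v_j}-\psi_j\bigr)\dd\mu(x)+\ip{p}{\psi}\Bigr\}.
\]
Hence $\Psi$ is concave, and by the inverse function theorem it is $\mathcal C^2$ on the relative interior of each face of $\Sigma_M$. Its gradient there is $\psi(p)$ and its Hessian is $-H_p^+$, where $H_p^+$ is the pseudoinverse.

\subsection{Reminders on the expected batch optimal transport plan}

Draw $k$ points from $\mu$ and $k$ points from $\nu$, all independent, and let $\widehat\mu_k,\widehat\nu_k$ be the empirical measures. The OT plan between them is almost surely unique, and its expectation is $\pik$. This is a coupling of $\mu$ and $\nu$ with cost $\E[W_2^2(\widehat\mu_k,\widehat\nu_k)]$ \citep[Section~3 and Appendix~A.1]{boite}. We define the excess cost of a coupling $\pi$ of $\mu$ and $\nu$, and the cost bias, by
\[
\Exc(\pi)=\int\nm{x-y}^2\dd\pi-W_2^2(\mu,\nu),\qquad B_k(\nu)=\Exc(\pik).
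\]
Let $J_1,\dots,J_k$ be independent with law $q$, let $(D_1,\dots,D_k)$ be uniform on $\Sigma_k$ and independent of them, and set
\[
Q_k=\sum_{a=1}^kD_a\,e_{J_a}\in\Sigma_M .
\]
Since $\E[\sum_aD_a^2]=2/(k+1)$, the coordinates of $Q_k$ satisfy
\begin{equation}\label{eq:moments}
\E[Q_{k,j}]=q_j,\qquad\operatorname{Var}(Q_{k,j})=\frac{2q_j(1-q_j)}{k+1}.
\end{equation}

\begin{lem}[Dirichlet representation, after \citealp{xu}]\label{lem:dirichlet}
For every $k\ge1$, $\pik=\E[\pi_{Q_k}]$.
\end{lem}

Given $k-1$ source points, the partner of the last one is determined by a Laguerre diagram, as observed by \citet{ndiaye}. \citet[Section~2.1]{xu} shows that the masses of its cells have a Dirichlet law and deduces an identity for expected matching costs. We need the identity for plans and with repeated target points, so we include a proof in Appendix~\ref{app:dirichlet}.

\section{Expected batch optimal transport plan: optimal uniform rates}\label{sec:rates}

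\subsection{Rates for the cost}\label{sec:cost}

Lemma~\ref{lem:dirichlet} and \eqref{eq:moments} give $B_k(\nu)=2(\Psi(q)-\E[\Psi(Q_k)])$. The bias is therefore governed by the curvature of $\Psi$, which we measure by
\begin{equation}\label{eq:theta}
\Theta(p)=\sum_jp_j\,(e_j-p)^\top H_p^+(e_j-p)=\sum_{i<j}p_ip_j\,(e_i-e_j)^\top H_p^+(e_i-e_j).
\end{equation}
The sums run over the support of $p$, and $\Theta=0$ at the vertices of $\Sigma_M$.

\begin{prop}[Optimal rates for the cost]\label{prop:cost}
Let $k\ge1$, $M\ge2$ and $R>0$.
\begin{enumerate}[leftmargin=*]
\item \emph{(Exact bias).} $\displaystyle B_k(\nu)=\sum_{n>k}\frac{2\,\E[\Theta(Q_n)]}{n(n-1)}$, and $kB_k(\nu)\to2\Theta(q)$ as $k\to\infty$.
\item \emph{(Explicit bound).} Every $\nu\in\mathcal D_M(R)$ satisfies $B_k(\nu)\le4R(M-1)/k$.
\item \emph{(Worst case).} $\displaystyle\sup_{\nu\in\mathcal D_M(R)}B_k(\nu)\asymp R\,\frac{\log(1+M/k)}{\sqrt{\log M}}$. The uniform measure on $M$ orthogonal vectors of norm $R$ attains this order for all $k$.
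\end{enumerate}
\end{prop}

In the worst case, the bias thus decreases only logarithmically until $k$ reaches $M$, and the $1/k$ regime begins after that. This is consistent with the image experiments of \citet{boite}, where the batch cost is still decreasing at $k=8192$.

The proof, in Appendices~\ref{app:curvature} and~\ref{app:cost}, rests on a bound for $H_p^+$ in which the atoms enter only through $R$. It plays the role of the strong concavity estimates of \citet{dm} for compactly supported sources. We obtain it by Gaussian integration by parts.

\subsection{Rates for the plan}\label{sec:plan}

We do not pass through the cost to control the plan. We compare the source distribution on corresponding cells of two Laguerre diagrams.

\begin{prop}[Transport-entropy inequality for Laguerre cells]\label{prop:talagrand}
For every $p\in\Sigma_M$,
\[
\sum_{j:\,p_j>0}p_j\,W_2^2\bigl(\mu_{C_j(p)},\,\mu_{C_j(q)}\bigr)\le2\KL(p\,\|\,q).
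\]
\end{prop}

The right-hand side does not depend on the atoms. When $p$ is a vertex, this is the inequality of \citet{talagrand} applied to one cell. The proof uses the fact that a Minkowski combination of cells lies in the cell of the combined dual weights. Inclusions of this type are known to give log-concavity of cell masses \citep{bcmo}. We keep the quadratic term in the displacement convexity of entropy, and use that the masses sum to one.

\begin{prop}[Optimal rates for the plan]\label{prop:plan}
Let $k\ge1$.
\begin{enumerate}[leftmargin=*]
\item \emph{(Uniform bound).} Every $\nu\in\mathcal D_M$ satisfies
\[
W_2^2(\pik,\pi^\star)\le2\log\Bigl(1+\frac{2(M-1)}{k+1}\Bigr)\le\frac{4(M-1)}{k+1}.
\]
\item \emph{(Worst case).} For $M\ge3$, $\sup_{\nu\in\mathcal D_M}W_2^2(\pik,\pi^\star)\asymp\log(1+M/k)$. As $M/k\to\infty$, the supremum is $(2+o(1))\log(M/k)$. When $M\ge4k$, the lower bounds hold with uniform weights.
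\item \emph{(Weights bounded below).} Every finitely supported $\nu$ satisfies $W_2^2(\pik,\pi^\star)\le q_{\min}^{-K}\,k^{-3/2}$.
\end{enumerate}
\end{prop}

The proofs are in Appendices~\ref{app:plan}--\ref{app:fast}. By (1) and (2), for small $\varepsilon$, a batch size of order $M/\varepsilon$ is necessary and sufficient to ensure $W_2^2(\pik,\pi^\star)\le\varepsilon$ on all of $\mathcal D_M$. For $M=50\,000$ and $k=8192$, part (1) gives $W_2^2(\pik,\pi^\star)\le5.2$ in any dimension.

The exponent $3/2$ in (3) is optimal by \citet[Theorem~1]{jeon}. What (3) adds is validity at every $k$, with a constant that stays bounded when atoms merge, facets shrink or the dimension grows. We borrow two ideas from Jeon's proof: the marginal constraint cancels the mean displacement of the facets, and $W_2$ can be compared with a negative Sobolev norm. His analysis of the junctions between facets depends on the diagram. We avoid it by working along rays issued from an interior point of each cell.

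\subsection{Rates for the assignment error}\label{sec:assign}

\citet[Section~3.4]{boite} also study how far the atom assigned to $x$ by a batch is from $T^\star(x)$. Their bound in terms of the excess cost degenerates when two atoms approach each other. The following one does not.

\begin{prop}[Optimal rates for the assignment error]\label{prop:assign}
Let $k\ge1$, $M\ge2$ and $R>0$.
\begin{enumerate}[leftmargin=*]
\item Every coupling $\pi$ of $\mu$ and $\nu$ satisfies $\int\nm{y-T^\star(x)}\dd\pi\le2\sqrt{\Psi(q)\Exc(\pi)}$.
\item For $r\in\{1,2\}$, $\displaystyle\sup_{\nu\in\mathcal D_M(R)}\int\nm{y-T^\star(x)}^r\dd\pik\asymp R^r\min\bigl\{1,\sqrt{M/k}\bigr\}$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:assign}. Part (1) compares the Brenier potential with a smoothed version of itself. \citet{wang} use regularization of the potential in a related way, with constants that are polynomial in the dimension for Gaussian sources. Here $\Psi(q)\le R\sqrt{2\log M}$, and this logarithm cancels the one in Proposition~\ref{prop:cost}(3).

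\section{Consequences for flow matching}\label{sec:fm}

For a coupling $\pi$ and $(X_0,X_1)\sim\pi$, let $\rho_t^\pi$ be the law of $X_t=(1-t)X_0+tX_1$. The FM velocity is $u_t^\pi(x)=\E[X_1-X_0\mid X_t=x]$. \citet[Section~4.2 and Appendix~B.3]{boite} show that the flow of $u^{\pik}$ has a terminal map $\phi^{\pik}$ that pushes $\mu$ to $\nu$. Following \citet{liu}, they also show that
\begin{equation}\label{eq:rectify}
\int\nm{\phi^{\pik}(x)-x}^2\dd\mu(x)\le\int\nm{x-y}^2\dd\pik .
\end{equation}
Their rates for this map now hold with constants that do not depend on the dimension or on the weights.

\begin{cor}[Uniform rates for the flow]\label{cor:flow}
Let $k\ge1$, $M\ge2$ and $\nu\in\mathcal D_M(R)$.
\begin{enumerate}[leftmargin=*]
\item \emph{(Probability path).} For all $t\in[0,1]$,
\[
W_2^2(\rho_t^{\pik},\rho_t^{\pi^\star})\le(1-t)^2\min\Bigl\{2\log\Bigl(1+\frac{2(M-1)}{k+1}\Bigr),\ q_{\min}^{-K}k^{-3/2}\Bigr\}.
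\]
\item \emph{(Transport cost).} $\int\nm{\phi^{\pik}(x)-x}^2\dd\mu(x)-W_2^2(\mu,\nu)\le KR\log(1+M/k)/\sqrt{\log M}$.
\item \emph{(Terminal map).} $\int\nm{\phi^{\pik}-T^\star}\dd\mu\le KR\sqrt{M/k}$.
\end{enumerate}
\end{cor}

\section{Conclusion}

For a Gaussian source, we determined up to universal constants the worst-case cost bias, plan error and assignment error of minibatch OT at every batch size. Apart from the radius and a factor $\sqrt{\log M}$ in the cost, they depend only on $M/k$.

\paragraph{Limitations and future directions.}
\begin{itemize}[leftmargin=*]
\item We did not optimize the power of $q_{\min}$ in Proposition~\ref{prop:plan}(3). The optimal dependence on $M$ for uniform weights and $k\gg M$ is not determined.
\item Our lower bounds let the dimension grow with $M$, and the one for the plan uses widely spread atoms. Better bounds may hold in a fixed dimension or, for the plan, under a radius constraint.
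\item Corollary~\ref{cor:flow} concerns the exact velocity field, and we do not claim that it is sharp.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:background}}\label{app:dirichlet}

\begin{proof}[Proof of Lemma~\ref{lem:dirichlet}]
The case $k=1$ is immediate, so let $k\ge2$. We condition on the target batch $(y_1,\dots,y_k)$ and show that the expected empirical plan equals the expected OT plan from $\mu$ to $\sum_aD_a\delta_{y_a}$. Both sides are weakly continuous in $(y_1,\dots,y_k)$. Indeed, the plans being averaged are almost surely unique, OT plans are stable under convergence of the marginals \citep[Proposition~7.1.3]{ags}, and dominated convergence applies. We may therefore assume that the $y_a$ are distinct. Write $c_a(x)=\nm{x-y_a}^2$.

\emph{Leave-one-out cells.} For a set $S$ of $k-1$ source points, let $\sigma_a$ be an optimal matching of $S$ with the targets other than $y_a$, and let $u_a$ be its cost. A $k$-th source point $x$ is matched with the minimizer of $a\mapsto c_a(x)+u_a$. This rule defines a Laguerre diagram depending on $S$. Let $A(S)\in\Sigma_k$ be the vector of its $\mu$-masses. Given $S=\{X_1,\dots,X_{k-1}\}$, the joint law of $X_k$ and its partner is the OT plan from $\mu$ to $\sum_aA_a(S)\delta_{y_a}$. By exchangeability, it remains to prove that $A(S)$ is uniform on $\Sigma_k$.

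We first note that if $x\in S$ and $\sigma_a(x)=b$, then
\begin{equation}\label{eq:slack}
c_b(x)+u_b\le c_\ell(x)+u_\ell\qquad\text{for all }\ell .
\end{equation}
To see this, superpose $\sigma_a$ and $\sigma_\ell$, replace the edge $(x,b)$ of $\sigma_a$ by $(x,\ell)$, and add a dummy source joined to $a$ and $b$. This bipartite multigraph is $2$-regular, so it splits into two perfect matchings. After removing the dummy, one of them omits $a$ and the other omits $b$. Hence $u_a+u_b\le u_a+u_\ell-c_b(x)+c_\ell(x)$, which is \eqref{eq:slack}.

\emph{Counting.} The next argument is in the spirit of the degree-vector bijections of \citet[Section~12]{postnikov}. Draw $n+k-1$ independent points from $\mu$. For each subset $S$ of $k-1$ of them, let $N(S)\in\mathbb N^k$ count the other $n$ points in the cells defined by $S$. Give each point mass one. Send each point outside $S$ to the target of its cell, and send $S$ according to the average of $\sigma_1,\dots,\sigma_k$. Call this plan $P^S$. Target $a$ receives mass $N_a(S)+(k-1)/k$. By \eqref{eq:slack}, each point is sent only to minimizers of $c_a(x)+u_a$, so $P^S$ is optimal for its marginals. Moreover, $S$ is exactly the set of points whose mass is split, because $\sigma_a(x)=b$ implies $\sigma_b(x)\ne b$.

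Two distinct optimal plans with the same marginals would produce a cycle of zero alternating cost. This is a nontrivial linear relation between the source points, and it has probability zero. Hence, almost surely, $N(S)$ determines $P^S$, and so determines $S$. There are $\binom{n+k-1}{k-1}$ subsets $S$, and equally many vectors in $\mathbb N^k$ with sum $n$. Thus $S\mapsto N(S)$ is a bijection. By exchangeability, $N(\{X_1,\dots,X_{k-1}\})$ is uniform on these vectors. Dividing by $n$ and letting $n\to\infty$, the law of large numbers shows that $A(\{X_1,\dots,X_{k-1}\})$ is uniform on $\Sigma_k$.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}

We treat the cost in Appendices~\ref{app:curvature} and~\ref{app:cost}, the plan in Appendices~\ref{app:plan}--\ref{app:fast}, and the assignment error in Appendix~\ref{app:assign}. All errors vanish for a target with one atom, so we exclude this case. Translating $\nu$ changes none of the errors, nor $\Psi$ or $H_p$. For $\nu\in\mathcal D_M(R)$ we may thus assume $\nm{v_j}\le R$. We use four classical results.

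\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Displacement convexity} \citep[Chapter~17]{villani}. Let $(Z_0,Z_1)$ be an optimal coupling of $\alpha_0,\alpha_1\in\mathcal P_2(\R^d)$, and let $\alpha_t$ be the law of $(1-t)Z_0+tZ_1$. Then
\[
\KL(\alpha_t\|\mu)\le(1-t)\KL(\alpha_0\|\mu)+t\KL(\alpha_1\|\mu)-\tfrac{t(1-t)}2W_2^2(\alpha_0,\alpha_1).
\]
Also, $\alpha(E)=1$ implies $\KL(\alpha\|\mu)\ge-\log\mu(E)$, with equality for $\alpha=\mu_E$.
\item \emph{Hypercontractivity} \citep{nelson}. Let $\mathcal L=-\Delta+x\cdot\nabla$, which acts as multiplication by $n$ on Hermite polynomials of degree $n$. Then $\nm{e^{-t\mathcal L/2}f}_{L^2(\mu)}\le\nm f_{L^{1+e^{-t}}(\mu)}$.
\item \emph{Log-concavity} \citep{bl}. Marginals of log-concave functions are log-concave. If $P$ is convex and $\mu(P)>0$, then $\operatorname{Var}_{\mu_P}(f)\le\int\nm{\nabla f}^2\dd\mu_P$.
\item \emph{Comparison with $\dot H^{-1}$} \citep{peyre}. If $\alpha,\beta\in\mathcal P_2(\R^d)$ and $\beta$ is absolutely continuous, then $W_2(\alpha,\beta)\le2\sup\int f\dd(\alpha-\beta)$. The supremum is over Lipschitz $f$ with $\int\nm{\nabla f}^2\dd\beta\le1$.
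\end{enumerate}

\subsection{A dimension-free curvature bound}\label{app:curvature}

\begin{lem}\label{lem:curvature}
Assume $\nm{v_j}\le R$ for all $j$. If $p$ has at most $m$ nonzero coordinates, where $m\ge2$, then
\[
\Theta(p)\le2R(m-1)\qquad\text{and}\qquad\Theta(p)\le\frac{8Rm}{\sqrt{\log m}}.
\]
\end{lem}

\begin{proof}
Discard the atoms of zero weight. The claim is trivial if only one remains. Write $C_j=C_j(p)$, $F_{ij}=C_i\cap C_j$ and $n_{ij}=(v_j-v_i)/\nm{v_j-v_i}$, and let $\nm\cdot_2$ be the norm of $L^2(\mu)$. The vector $n_{ij}$ is the outer normal of $C_i$ on $F_{ij}$. For polynomial vector fields $\xi_j$, the divergence theorem gives
\begin{equation}\label{eq:div}
-\sum_j\int_{C_j}\operatorname{div}(\varphi\,\xi_j)\dd x=\sum_{i<j}\int_{F_{ij}}\ip{\xi_j-\xi_i}{n_{ij}}\varphi\dd\mathcal H^{d-1}.
\end{equation}

\emph{Step 1: a bound on $H_p^+$.} Let $h\in\one^\perp$, $\theta=H_p^+h$ and $\mathcal E=h^\top H_p^+h=\theta^\top H_p\theta$. Set $f=\sum_j(h_j/p_j)\one_{C_j}$ and $g=\sum_j\theta_j\one_{C_j}$. Then $f$ has mean zero and $\int fg\dd\mu=\mathcal E$. For a polynomial $u$, define
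\[
\mathcal A(u)=\sum_{i<j}\nm{v_j-v_i}\int_{F_{ij}}\ip{\nabla u}{n_{ij}}^2\varphi\dd\mathcal H^{d-1}.
\]
Recall that $\operatorname{div}(\varphi\nabla u)=-\varphi\,\mathcal Lu$. We apply \eqref{eq:div} with $\xi_j=\theta_j\nabla u$, and then the Cauchy--Schwarz inequality and \eqref{eq:laplacian}:
\begin{equation}\label{eq:cs}
\int g\,\mathcal Lu\dd\mu=\sum_{i<j}(\theta_j-\theta_i)\int_{F_{ij}}\ip{\nabla u}{n_{ij}}\varphi\dd\mathcal H^{d-1}\le\sqrt{\mathcal E\,\mathcal A(u)}.
\end{equation}
Next we apply \eqref{eq:div} with $\xi_j=\ip{v_j}{\nabla u}\nabla u$. Its right-hand side is $\mathcal A(u)$, so
\[
\mathcal A(u)=\int\bigl(\ip{T_p}{\nabla u}\,\mathcal Lu-\ip{D^2u\,T_p}{\nabla u}\bigr)\dd\mu\le2R\nm{\nabla u}_2\nm{\mathcal Lu}_2 .
\]
Here we used $\nm{T_p}\le R$ and the identity $\nm{\mathcal Lu}_2^2=\nm{D^2u}_2^2+\nm{\nabla u}_2^2$, with the Hilbert--Schmidt norm on $D^2u$.

Let $f=\sum_{n\ge1}f_n$ be the Hermite expansion of $f$, and set $\nm f_{-1}^2=\sum_n\nm{f_n}_2^2/n$. For $u=\sum_{n\le N}f_n/n$ we have $\nm{\nabla u}_2\le\nm f_{-1}$, and $\mathcal Lu\to f$ in $L^2(\mu)$ as $N\to\infty$. Passing to the limit in \eqref{eq:cs} yields
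\begin{equation}\label{eq:resistance}
h^\top H_p^+h\le2R\,\nm f_{-1}\nm f_2 .
\end{equation}

\emph{Step 2: the directions $h=e_j-p$.} Now $f=\one_{C_j}/p_j-1$ and $p_j\nm f_2^2=1-p_j$. Since $\nm f_{-1}\le\nm f_2$, the $j$-th term of the first sum in \eqref{eq:theta} is at most $2R(1-p_j)$. Summing gives the first bound.

For the second, we argue as in the semigroup proof of Talagrand's $L^1$--$L^2$ inequality \citep{cl}. By (F2),
\[
p_j\sum_ne^{-nt}\nm{f_n}_2^2\le p_j^{-1}\nm{e^{-t\mathcal L/2}\one_{C_j}}_2^2\le p_j^{\frac{2}{1+e^{-t}}-1}=p_j^{\tanh(t/2)}.
\]
Integrate over $t\in[0,1]$, using $\int_0^1e^{-nt}\dd t\ge0.63/n$ and $\tanh(t/2)\ge0.46\,t$. We obtain $p_j\nm f_{-1}^2\le4/\log(1/p_j)$. By \eqref{eq:resistance},
\[
\Theta(p)\le2R\sum_j\min\Bigl\{1,\frac2{\sqrt{\log(1/p_j)}}\Bigr\}.
\]
At most $\sqrt m\le m/\sqrt{\log m}$ indices satisfy $p_j\ge m^{-1/2}$. Each of the others contributes at most $2\sqrt2/\sqrt{\log m}$ to the sum. Since $2(1+2\sqrt2)\le8$, the second bound follows.
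\end{proof}

\subsection{Rates for the cost (Proposition~\ref{prop:cost})}\label{app:cost}

The map $F\mapsto\E[F(Q_k)]$ is the Bernstein-type operator of \citet{gs}, for which telescoping formulas are known in approximation theory \citep{pp}. Since $\Psi$ is not smooth up to the boundary, we prove the formula we need directly.

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
\emph{Exact bias.} Let $n=k+1$ and $Q_n=\sum_{a\le n}D_ae_{J_a}$. Set $S=D_1+D_2$. The ratio $D_1/S$ is uniform on $[0,1]$ and independent of $(S,D_3,\dots,D_n)$. Define
\[
F(s)=\Psi\Bigl(Ss\,e_{J_1}+S(1-s)\,e_{J_2}+\sum_{a\ge3}D_ae_{J_a}\Bigr).
\]
This function is concave and continuous on $[0,1]$. It is $\mathcal C^2$ on $(0,1)$, where the support of the argument of $\Psi$ is constant. Integration by parts on $[\varepsilon,1-\varepsilon]$ and monotone convergence give
\begin{equation}\label{eq:trapezoid}
\int_0^1F(s)\dd s-\frac{F(0)+F(1)}2=\frac12\int_0^1s(1-s)\,(-F''(s))\dd s .
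\end{equation}
The first integral has expectation $\E[\Psi(Q_n)]$. The law of $(S,D_3,\dots,D_n)$ has density $kD_1'$ with respect to the law of a uniform vector $D'\in\Sigma_k$. Building $Q_k$ from $D'$ and using exchangeability,
\[
\E[F(0)]=\E[F(1)]=\E[kD_1'\Psi(Q_k)]=\E\Bigl[\sum_aD_a'\Psi(Q_k)\Bigr]=\E[\Psi(Q_k)].
\]
The right-hand side of \eqref{eq:trapezoid} has expectation $\frac12\E[D_1D_2(e_{J_1}-e_{J_2})^\top H_{Q_n}^+(e_{J_1}-e_{J_2})]$. Averaging over the $\binom n2$ pairs of indices and using the second sum in \eqref{eq:theta}, this equals $\E[\Theta(Q_n)]/(n(n-1))$. Therefore
\[
B_{n-1}(\nu)-B_n(\nu)=\frac{2\,\E[\Theta(Q_n)]}{n(n-1)}.
\]
By \eqref{eq:moments}, $Q_n\to q$ in probability, so $B_n(\nu)\to0$ and the series follows. The function $\Theta$ is continuous at $q$ and bounded by Lemma~\ref{lem:curvature}, so $\E[\Theta(Q_n)]\to\Theta(q)$. Since $\sum_{n>k}\frac1{n(n-1)}=\frac1k$, this proves (1). The first bound of Lemma~\ref{lem:curvature} gives (2).

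\emph{Upper bound in (3).} The vector $Q_n$ has at most $n\wedge M$ nonzero coordinates. Hence $B_k(\nu)\le16R\,s_{k,M}$, where
\[
s_{k,M}=\sum_{n>k}\frac1{n(n-1)}\,\frac{n\wedge M}{\sqrt{\log(n\wedge M)}}.
\]
If $k\ge M$, then $s_{k,M}=M/(k\sqrt{\log M})$. If $k<M$, the terms $n>M$ sum to $1/\sqrt{\log M}$, and the others satisfy
\[
\frac{\log(M/k)}{\sqrt{\log M}}\le\sum_{n=k+1}^M\frac1{(n-1)\sqrt{\log n}}\le\int_k^M\frac{2\dd x}{x\sqrt{\log x}}\le\frac{4\log(M/k)}{\sqrt{\log M}}.
\]
In both cases $s_{k,M}\asymp\log(1+M/k)/\sqrt{\log M}$.

\emph{Lower bound in (3).} By scaling, take $R=1$, $d=M$, $v_j=e_j$ and $q_j=1/M$. Let $p\in\Sigma_M$ and $0<p_j<1$. Increasing $\psi_j$ has the same effect on $G_j$ as decreasing the mean of the $j$-th source coordinate. Hence
\[
(H_p)_{jj}=\int_{C_j(p)}x_j\dd\mu\le p_j\sqrt{2\log(1/p_j)}.
\]
The inequality follows by optimizing over $t$ in Jensen's inequality $\exp(t\int x_j\dd\mu_{C_j(p)})\le e^{t^2/2}/p_j$. For $h$ in the range of $H_p$, the Cauchy--Schwarz inequality gives $h_j^2\le(H_p)_{jj}\,h^\top H_p^+h$. Taking $h=e_j-p$, we get
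\begin{equation}\label{eq:theta-lower}
\Theta(p)\ge\sum_{j:\,0<p_j<1}\frac{(1-p_j)^2}{\sqrt{2\log(1/p_j)}}.
\end{equation}
Fix $n\ge2$, and let $m=n\wedge M$ and $Z=Q_{n,1}$. We have $\Prob(Z>0)\le m/M$, and \eqref{eq:moments} gives
\[
\E[Z^2]\le\frac3{mM},\qquad\E[Z(1-Z)]=\frac{n-1}{n+1}\cdot\frac{M-1}{M^2}\ge\frac1{6M}.
\]
The event $E=\{Z(1-Z)\ge1/(12m)\}$ therefore satisfies $\E[Z(1-Z)\one_E]\ge1/(12M)$. By the Cauchy--Schwarz inequality, $\E[(1-Z)^2\one_E]\ge m/(432M)$. On $E$ we have $1/(12m)\le Z<1$, so \eqref{eq:theta-lower} and symmetry yield
\[
\E[\Theta(Q_n)]\ge\frac m{432\sqrt{2\log(12m)}}.
\]
By (1), $B_k(\nu)\ge s_{k,M}/K$.
\end{proof}

\subsection{Upper bound on plan distance (Propositions~\ref{prop:talagrand} and~\ref{prop:plan}(1))}\label{app:plan}

\begin{proof}[Proof of Proposition~\ref{prop:talagrand}]
Assume first that all $p_j>0$. For $t\in(0,1)$, let $\psi^t=(1-t)\psi(p)+t\psi(q)$. The inequalities defining a Laguerre cell are jointly linear in $(x,\psi)$, so
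\[
(1-t)\,C_j(p)+t\,C_j(q)\subseteq\Lag_j(\psi^t).
\]
Apply (F1) with $\alpha_0=\mu_{C_j(p)}$ and $\alpha_1=\mu_{C_j(q)}$, and write $w_j=W_2^2(\alpha_0,\alpha_1)$. Since $\alpha_t$ is concentrated on $\Lag_j(\psi^t)$,
\[
-\log G_j(\psi^t)\le-(1-t)\log p_j-t\log q_j-\tfrac{t(1-t)}2\,w_j .
\]
Multiplying by $p_j$ and summing,
\[
\frac{t(1-t)}2\sum_jp_jw_j\le t\KL(p\,\|\,q)+\sum_jp_j\log\frac{G_j(\psi^t)}{p_j}.
\]
The last sum is nonpositive by Jensen's inequality, because $\sum_jG_j(\psi^t)=1$. Divide by $t$ and let $t\downarrow0$.

For general $p$, take $p^{(n)}\to p$ with positive coordinates. By stability of OT plans, $\pi_{p^{(n)}}\to\pi_p$ weakly. Hence $\mu_{C_j(p^{(n)})}\to\mu_{C_j(p)}$ weakly whenever $p_j>0$. We conclude by lower semicontinuity of $W_2$ and continuity of $\KL(\cdot\,\|\,q)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}(1)]
Write $Q=Q_k$, with coordinates $Q_j$. By Lemma~\ref{lem:dirichlet}, the conditional law of $x$ given $y=v_j$ under $\pik$ is the mixture $\alpha_j=\E[Q_j\,\mu_{C_j(Q)}]/q_j$. Under $\pi^\star$ it is $\mu_{C_j(q)}$. Coupling the two plans with the same value of $y$ gives
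\begin{equation}\label{eq:fibre}
W_2^2(\pik,\pi^\star)\le\mathcal W_k:=\sum_jq_j\,W_2^2(\alpha_j,\mu_{C_j(q)}).
\end{equation}
By convexity of $W_2^2$, Proposition~\ref{prop:talagrand} and Jensen's inequality,
\[
\mathcal W_k\le\E\sum_jQ_j\,W_2^2(\mu_{C_j(Q)},\mu_{C_j(q)})\le2\,\E\sum_jQ_j\log\frac{Q_j}{q_j}\le2\log\sum_j\frac{\E[Q_j^2]}{q_j}.
\]
By \eqref{eq:moments}, the last sum equals $1+2(M-1)/(k+1)$ when $\nu$ has $M$ atoms. This quantity increases with $M$, so the bound holds on $\mathcal D_M$.
\end{proof}

\subsection{Lower bound on plan distance (Proposition~\ref{prop:plan}(2))}\label{app:lower}

We build well-separated groups of atoms. Each group is so light that a batch rarely contains two of its members, so a batch has little opportunity to optimize within a group.

\begin{proof}[Proof of Proposition~\ref{prop:plan}(2)]
Let $n\ge2$ and $1\le L\le2k$ be integers, let $\lambda\ge1$, and set $\beta=L/(2k)$. Write the points of $\R^d=\R\times\R^n$ as $x=(s,z)$. The target gives mass $1/(2kn)$ to each atom
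\[
v_{\ell,a}=(\lambda^2\ell,\ \lambda e_a),\qquad1\le\ell\le L,\quad1\le a\le n,
\]
and the remaining mass $1-\beta$ to the origin. For $y=v_{\ell,a}$, set $\ell(y)=\ell$ and $f(x,y)=z_a$. For $y=0$, set $\ell(y)=0$ and $f(x,y)=0$. We call $\ell(y)$ the group of $y$. Then
\[
\ip xy=\lambda^2s\,\ell(y)+\lambda f(x,y).
\]
Let $m_r$ be the expected maximum of $r$ independent standard Gaussians $Z_1,\dots,Z_r$. Since $\max_aZ_a\le Z_1+\sum_{a\ge2}(Z_a-Z_1)_+$, we have $m_r\le(r-1)m_2$.

\emph{The OT plan.} Consider the coupling that chooses the group as a nondecreasing function of $s$, and then chooses $a=\arg\max_az_a$. It maximizes $\int s\,\ell(y)$ among all couplings, and it gives $\int f=\beta m_n$. Since $\pi^\star$ maximizes $\int\ip xy$, it follows that $\int f\dd\pi^\star\ge\beta m_n$.

\emph{The batch plan.} Fix the source batch and the indices of the target batch. Almost surely, for all large $\lambda$, the optimal matching assigns groups by sorting the coordinates $s$. This assignment is independent of the coordinates $z$. Let $N_\ell\sim\operatorname{Bin}(k,1/(2k))$ be the number of targets in group $\ell\ge1$. For a source assigned to this group, $f$ is at most the largest $z_a$ such that $v_{\ell,a}$ is in the batch. The conditional expectation of that maximum is at most $m_{N_\ell}$. By the reverse Fatou lemma,
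\[
\limsup_{\lambda\to\infty}\int f\dd\pik\le\frac1k\sum_{\ell=1}^L\E[N_\ell(N_\ell-1)]\,m_2\le\frac{\beta m_2}2 .
\]

\emph{Comparison.} Let $((X,Y),(X',Y'))$ be an optimal coupling of $\pi^\star$ and $\pik$, and let $W=W_2(\pik,\pi^\star)$. Distinct atoms are at distance at least $\lambda$, so $\Prob(Y\ne Y')\le W^2/\lambda^2$. On $\{Y=Y'\}$, we have $|f(X,Y)-f(X',Y')|\le\nm{X-X'}\one_{\{Y\ne0\}}$. On the complement we use $|f|\le\nm z$. The Cauchy--Schwarz inequality gives
\[
\int f\dd\pi^\star-\int f\dd\pik\le\bigl(\sqrt\beta+2\sqrt n/\lambda\bigr)W .
\]
Therefore $\liminf_{\lambda\to\infty}W^2\ge\beta\,(m_n-m_2/2)^2$.

\emph{Choice of parameters.} If $3\le M<4k$, take $n=2$ and $L=\lfloor(M-1)/2\rfloor\ge M/4$. The target has at most $M$ atoms, and the lower bound is at least $m_2^2M/(32k)$. If $M\ge4k$, take $L=2k$ and $n=\lfloor M/(2k)\rfloor$. The target is uniform on $2kn\le M$ atoms, and the lower bound is $(m_n-m_2/2)^2$. Since $m_n\ge m_2>0$ and $m_n^2\sim2\log n$, this is at least $\log(1+M/k)/K$, and it is equivalent to $2\log(M/k)$ as $M/k\to\infty$. Part (1) provides the matching upper bounds.
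\end{proof}

\subsection{Weights bounded below (Proposition~\ref{prop:plan}(3))}\label{app:fast}

Set $\kappa=1/q_{\min}$, so that $\kappa\ge M\ge2$. In this subsection, $a\lesssim b$ means $a\le\kappa^Kb$. The cells depend only on the projection of $x$ onto the span of the atoms. Under every $\pi_p$, the orthogonal component of $x$ is an independent standard Gaussian. We may therefore assume $d\le M\le\kappa$.

We first bound the displacement of the facets independently of the atoms. The first step of the proof is a form of the stability estimate of \citet{bk}.

\begin{lem}\label{lem:facets}
Let $p\in\Sigma_M$ with $\nm{p-q}_1\le1/(4\kappa^2)$, and let $\theta=\psi(p)-\psi(q)$. Then
\[
|\theta_i-\theta_j|\le8\kappa^{5/2}\,\nm{p-q}_1\,\nm{v_i-v_j}\qquad\text{for all }i,j.
\]
\end{lem}

\begin{proof}
Let $E$ be the union of $\{T_p\ne T_q\}$ and the cell boundaries of both diagrams. Order the atoms so that $\theta_1\le\dots\le\theta_M$. Suppose that $x$ is interior to both $C_i(q)$ and $C_j(p)$, with $i\ne j$. Adding the two defining inequalities gives $\theta_i>\theta_j$, so $i\ge j+1$. Integrating the difference of the two labels, we get
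\[
\mu(E)\le\sum_jj\,(q_j-p_j)\le\kappa\nm{p-q}_1\le\frac1{4\kappa}.
\]
Now fix $i\ne j$ and $n=(v_j-v_i)/\nm{v_j-v_i}$. For $\ell\in\{i,j\}$, set
\[
A_\ell=C_\ell(p)\cap C_\ell(q)\cap\{x:|\ip nx|\le2\sqrt\kappa\}.
\]
By Chebyshev's inequality, $\mu(A_\ell)\ge1/(2\kappa)$. Let $(Z_0,Z_1)$ be an optimal coupling of $\mu_{A_i}$ and $\mu_{A_j}$, and let $Z_t=(1-t)Z_0+tZ_1$.

We claim that $\tau:=\Prob(Z_t\in E)\le2\kappa\mu(E)$. If $\tau>0$, condition the coupling on $\{Z_t\in E\}$. It remains optimal, and its marginals have densities at most $2\kappa/\tau$ with respect to $\mu$. By (F1), $-\log\mu(E)\le\log(2\kappa/\tau)$, which is the claim.

Let $U_p(x)=\max_\ell(\ip x{v_\ell}-\psi_\ell(p))$, and define $U_q$ in the same way. The difference $U_q-U_p$ equals $\theta_i$ at $Z_0$ and $\theta_j$ at $Z_1$. Both $t\mapsto U_p(Z_t)$ and $t\mapsto U_q(Z_t)$ are convex, with derivatives between $\ip{v_i}{Z_1-Z_0}$ and $\ip{v_j}{Z_1-Z_0}$. This interval has length at most $4\sqrt\kappa\nm{v_j-v_i}$, and the two derivatives agree when $Z_t\notin E$. Hence
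\[
|\theta_j-\theta_i|\le4\sqrt\kappa\,\nm{v_j-v_i}\int_0^1\Prob(Z_t\in E)\dd t\le8\kappa^{3/2}\mu(E)\nm{v_j-v_i}.\qedhere
\]
\end{proof}

We next show that averaging a polyhedron over nearly centered perturbations of size $\varepsilon$ costs only $\varepsilon^3$.

\begin{lem}\label{lem:polyhedra}
Let $d\le\kappa$ and $\nm b\le2\kappa$. Let $(n_i)$ be a nonempty family of at most $\kappa$ unit vectors, let $h_i>0$, and let $\zeta_i$ be real random variables. Set $\delta=\max_i|\zeta_i|$ and
\[
P=\{x:\ip{n_i}{x-b}\le h_i\ \forall i\},\qquad P'=\{x:\ip{n_i}{x-b}\le h_i(1+\zeta_i)\ \forall i\}.
\]
Assume that $\mu(P)\ge1/\kappa$, that $\delta\le1/(100\kappa^2)$ almost surely, and that for some $\varepsilon>0$ with $\varepsilon^2\le1/(2\kappa)$,
\[
\E[\delta^3]\le\varepsilon^3,\qquad\max_i|\E[\zeta_i]|\le\varepsilon^2,\qquad|\E[\mu(P')]-\mu(P)|\le\varepsilon^2 .
\]
Then the measure $\rho=\E[\mu|_{P'}]$ satisfies $W_2^2(\rho/\rho(\R^d),\,\mu_P)\lesssim\varepsilon^3$.
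\end{lem}

\begin{proof}
Note that $\rho(\R^d)\ge1/(2\kappa)$, so normalizing $\rho$ only affects the constants.

\emph{Step 1: radial coordinates.} The cone $\{x:\ip{n_i}{x-b}\le0\ \forall i\}$ is contained in both $P$ and $P'$. Every other point can be written uniquely as $z_s=b+s(z-b)$ with $z\in\partial P$ and $s>0$. In these coordinates $\mu$ is $g_z(s)\dd s\dd\sigma(z)$, where
\[
\mathrm d\sigma(z)=\ip{z-b}{n(z)}\,\varphi(z)\dd\mathcal H^{d-1}(z),\qquad g_z(s)=s^{d-1}\frac{\varphi(z_s)}{\varphi(z)},
\]
and $n(z)$ is the outer normal. We have $g_z(1)=1$ and, for $|s-1|\le1/(100\kappa^2)$,
\[
|(\log g_z)'(s)|=\Bigl|\frac{d-1}s-\ip z{z-b}-(s-1)\nm{z-b}^2\Bigr|\le2\nm z^2+4\kappa^2 .
\]
Set $\omega(z)=\exp(\nm z^2/(20\kappa))$. For such $s$, it follows that
\begin{equation}\label{eq:envelope}
g_z(s)+\frac1{g_z(s)}+|g_z'(s)|+\nm{z-b}^2\lesssim\omega(z),\qquad\text{and}\qquad\int\omega^4\dd\sigma\lesssim1 .
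\end{equation}
For the last bound, note that $\partial P$ lies in at most $\kappa$ hyperplanes, and that the integral of $\omega^5\varphi$ over any hyperplane is at most $(1-\frac1{2\kappa})^{-(d-1)/2}\le2$.

The point $z_s$ belongs to $P'$ if and only if
\[
s\le S_z:=\min\Bigl\{\frac{h_i(1+\zeta_i)}{\ip{n_i}{z-b}}:\ \ip{n_i}{z-b}>0\Bigr\}.
\]
The minimum equals $1$ when $\zeta=0$. Hence $|S_z-1|\le\delta$. Moreover, $S_z\le1+\zeta_i$ for any constraint $i$ of $P$ that is active at $z$, so $\E[S_z-1]\le\varepsilon^2$.

\emph{Step 2: the net mass on each ray.} Let $r(z)=\E\int_1^{S_z}g_z(s)\dd s$, where the integral is oriented. Then $\int r\dd\sigma=\E[\mu(P')]-\mu(P)$. By Step~1, the function $\beta(z)=\varepsilon^2-\E[S_z-1]$ takes values in $[0,2\varepsilon]$. By \eqref{eq:envelope}, $|r+\beta|\lesssim\varepsilon^2\omega$. Integrating gives $\int\beta\dd\sigma\lesssim\varepsilon^2$, and hence $\int\beta^2\dd\sigma\lesssim\varepsilon^3$. Therefore
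\begin{equation}\label{eq:net}
\int r^2\dd\sigma\lesssim\varepsilon^3 .
\end{equation}

\emph{Step 3: retraction onto $P$.} Let $\rho^\circ$ be the image of $\rho$ under the map that fixes $P$ and sends $z_s$ to $z$ for $s>1$. By \eqref{eq:envelope}, the quadratic cost of this map is
\[
\E\int\nm{z-b}^2\int_1^{S_z\vee1}(s-1)^2g_z(s)\dd s\dd\sigma(z)\lesssim\E[\delta^3]\le\varepsilon^3 .
\]
By the triangle inequality and (F4), it remains to prove that $\int f\dd\rho^\circ\lesssim\varepsilon^{3/2}$ for every Lipschitz $f$ with $\int_Pf\dd\mu=0$ and $\int_P\nm{\nabla f}^2\dd\mu\le1$.

\emph{Step 4: the dual estimate.} Subtracting $\int_Pf\dd\mu$ ray by ray gives
\begin{equation}\label{eq:dual}
\int f\dd\rho^\circ=\int f\,r\dd\sigma+\E\int\!\!\int_{S_z\wedge1}^1\bigl(f(z)-f(z_s)\bigr)g_z(s)\dd s\dd\sigma(z).
\end{equation}
The divergence theorem and the inequality $2f\ip{\nabla f}{x-b}\le2\nm{\nabla f}^2+\frac12f^2\nm{x-b}^2$ yield
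\[
\int f^2\dd\sigma=\int_P\Bigl(2f\ip{\nabla f}{x-b}+f^2\bigl(d-\ip x{x-b}\bigr)\Bigr)\dd\mu\le2+\Bigl(d+\frac{\nm b^2}2\Bigr)\int_Pf^2\dd\mu .
\]
By (F3), $\int_Pf^2\dd\mu\le1$. Together with \eqref{eq:net}, this shows that the first term in \eqref{eq:dual} is $\lesssim\varepsilon^{3/2}$.

For the second term, let $N(z)^2=\int_0^1\nm{\nabla f(z_s)}^2g_z(s)\dd s$, so that $\int N^2\dd\sigma\le1$. For $\sigma$-almost every $z$ and all $s\in[1-\delta,1]$, the Cauchy--Schwarz inequality gives
\[
|f(z)-f(z_s)|\le\nm{z-b}\,N(z)\Bigl(\int_{1-\delta}^1\frac{\mathrm du}{g_z(u)}\Bigr)^{1/2}\lesssim\delta^{1/2}\,\omega(z)N(z).
\]
The second term is therefore $\lesssim\E[\delta^{3/2}]\int\omega^2N\dd\sigma\lesssim\varepsilon^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}(3)]
We show that $\mathcal W_k\lesssim k^{-3/2}$, with $\mathcal W_k$ as in \eqref{eq:fibre}. Appendix~\ref{app:plan} gives $\mathcal W_k\le2\log M$, so we may assume that $k$ exceeds any fixed power of $\kappa$. Write $Q=Q_k$.

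\emph{A good event.} Given $(D_a)$, the variable $Q_j-q_j$ is a sum of independent centered terms bounded by the $D_a$. Hence
\[
\E[(Q_j-q_j)^4]\le3\,\E\Bigl[\Bigl(\sum_aD_a^2\Bigr)^2\Bigr]\le3k^2\,\E[D_1^4]\le\frac{72}{k^2}.
\]
The event $\mathcal G=\{\nm{Q-q}_1\le\kappa^{-17}\}$ thus satisfies $\Prob(\mathcal G^c)\lesssim k^{-2}$, and we may assume $\Prob(\mathcal G)\ge1/2$. Let $\E'$ denote expectation conditional on $\mathcal G$. Then
\begin{equation}\label{eq:good}
\E'[\nm{Q-q}_1^4]\lesssim k^{-2},\qquad\nm{\E'[Q]-q}_1\lesssim k^{-2}.
\end{equation}
Set $\alpha_j'=\E'[\mu|_{C_j(Q)}]/\E'[Q_j]$. We split the mixture $\alpha_j$ according to $\mathcal G$, and apply Proposition~\ref{prop:talagrand} on $\mathcal G^c$. Since $\KL(Q\|q)\le\log\kappa$, convexity of $W_2^2$ gives
\begin{equation}\label{eq:split}
\mathcal W_k\le\max_jW_2^2(\alpha_j',\mu_{C_j(q)})+2\,\Prob(\mathcal G^c)\log\kappa .
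\end{equation}

\emph{The mean diagram.} The vector $\psi(Q)$ is bounded on $\mathcal G$ by Lemma~\ref{lem:facets}. Let $\bar q=G(\E'[\psi(Q)])$. The set $\{(x,\psi):x\in\Lag_j(\psi)\}$ is convex, so $G_j$ is log-concave by (F3). Write $\eta_j=Q_j/q_j-1$, which is at least $-1/2$ on $\mathcal G$. By Jensen's inequality,
\[
\bar q_j\ge\exp\bigl(\E'[\log Q_j]\bigr)\ge q_j\bigl(1+\E'[\eta_j-\eta_j^2]\bigr).
\]
Thus $q_j-\bar q_j\lesssim1/k$ for every $j$, by \eqref{eq:good}. Both vectors sum to one, so $\nm{\bar q-q}_1\lesssim1/k$. In particular Lemma~\ref{lem:facets} applies to $\bar q$, and $\psi(\bar q)=\E'[\psi(Q)]$. With $\theta=\psi(Q)-\psi(q)$, we obtain
\begin{equation}\label{eq:mean}
|\E'[\theta_i-\theta_j]|\lesssim\nm{v_i-v_j}/k .
\end{equation}

\emph{Conclusion.} Fix $j$. For $i\ne j$, set
\[
n_i=\frac{v_i-v_j}{\nm{v_i-v_j}},\qquad a_i=\frac{\psi_i(q)-\psi_j(q)}{\nm{v_i-v_j}},
\]
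so that $C_j(q)=\{x:\ip{n_i}x\le a_i\ \forall i\ne j\}$. The slabs $\{a_i-\kappa^{-2}\le\ip{n_i}x\le a_i\}$ have total measure less than $1/(2\kappa)$, and $\mu(\nm x>2\kappa)\le1/(4\kappa)$. Since $\mu(C_j(q))\ge1/\kappa$, there is a point $b$ with $\nm b\le2\kappa$ and $h_i:=a_i-\ip{n_i}b\ge\kappa^{-2}$ for all $i\ne j$.

Take $\zeta_i=(\theta_i-\theta_j)/(h_i\nm{v_i-v_j})$. The polyhedra of Lemma~\ref{lem:polyhedra} are then $P=C_j(q)$ and $P'=C_j(Q)$. On $\mathcal G$, Lemma~\ref{lem:facets} gives
\[
\delta\le8\kappa^{9/2}\nm{Q-q}_1\le\frac1{100\kappa^2}.
\]
By \eqref{eq:good} and \eqref{eq:mean}, the remaining assumptions of Lemma~\ref{lem:polyhedra} hold under $\E'$ for some $\varepsilon\lesssim k^{-1/2}$. Hence $W_2^2(\alpha_j',\mu_{C_j(q)})\lesssim k^{-3/2}$, and \eqref{eq:split} concludes the proof.
\end{proof}

\subsection{Rates for the assignment error (Proposition~\ref{prop:assign})}\label{app:assign}

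\begin{proof}[Proof of Proposition~\ref{prop:assign}(1)]
Let $U(x)=\max_j(\ip x{v_j}-\psi_j(q))$. Draw $(X,Y)\sim\pi$, and write $Y=v_J$ and $T=T^\star(X)$. The dual slack $\Delta=U(X)+\psi_J(q)-\ip XY$ is nonnegative, and
\[
e:=\E[\Delta]=\E\ip X{T-Y}=\tfrac12\Exc(\pi).
\]
Let $N\sim\mu$ be independent of $(X,Y)$. For $t>0$, the vector $X'=((1-t^2)X+2tN)/(1+t^2)$ has law $\mu$, and $X'-X=\frac{2t}{1+t^2}(N-tX)$. We bound $U(X')$ from below by its two affine pieces with slopes $T$ and $Y$:
\[
U(X')-U(X)-\ip T{X'-X}\ge Z_+,\qquad\text{where }Z=\ip{Y-T}{X'-X}-\Delta .
\]
Taking expectations gives $\E[Z_+]\le2t^2\Psi(q)/(1+t^2)$. Moreover, $\E[Z]=\frac{2t^2}{1+t^2}e-e\ge-e/(1+t^2)$. Hence
\[
\E|Z|=2\,\E[Z_+]-\E[Z]\le\frac{4t^2\Psi(q)+e}{1+t^2}.
\]
Given $(X,Y)$, the variable $Z$ is Gaussian with standard deviation $\frac{2t}{1+t^2}\nm{Y-T}$. The expected absolute value of a Gaussian variable is at least $1/\sqrt2$ times its standard deviation. Therefore
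\[
\sqrt2\,\E\nm{Y-T}\le4t\Psi(q)+e/t .
\]
The infimum of the right-hand side over $t>0$ is $4\sqrt{\Psi(q)e}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:assign}(2)]
\emph{Upper bound.} The Gaussian maximal inequality gives $\Psi(q)\le\E\max_j\ip X{v_j}\le R\sqrt{2\log M}$. By Proposition~\ref{prop:cost}(3),
\begin{equation}\label{eq:product}
\Psi(q)\,B_k(\nu)\le KR^2M/k .
\end{equation}
We conclude with part (1) and the bound $\nm{y-T^\star(x)}\le2R$.

\emph{Lower bound.} Let $\nu$ be uniform on $M$ orthogonal vectors of norm $R$. By Lemma~\ref{lem:dirichlet},
\[
\int\nm{y-T^\star(x)}^r\dd\pik=(\sqrt2R)^r\,\E[\mu(T_{Q_k}\ne T_q)]\ge\tfrac12(\sqrt2R)^r\,\E\nm{Q_k-q}_1 .
\]
Jensen's inequality, applied conditionally on $J_1,\dots,J_k$, gives $\E\nm{Q_k-q}_1\ge\frac Mk\E|\xi|$, where $\xi$ is a centered $\operatorname{Bin}(k,1/M)$ variable. Its variance $s^2$ is at least $k/(2M)$, and $\E[\xi^4]\le3s^4+s^2$. By H\"older's inequality,
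\[
\E|\xi|\ge\frac{s^3}{\E[\xi^4]^{1/2}}\ge\frac12\min\{s,s^2\}.
\]
Hence $\E\nm{Q_k-q}_1\ge\frac14\min\{1,\sqrt{M/k}\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:fm}}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
By the definition of $\mathcal W_k$ in \eqref{eq:fibre}, there is a triple $(X,X',Y)$ with $(X,Y)\sim\pik$, $(X',Y)\sim\pi^\star$ and $\E\nm{X-X'}^2=\mathcal W_k$. The two interpolations at time $t$ differ by $(1-t)(X-X')$. Appendices~\ref{app:plan} and~\ref{app:fast} bound $\mathcal W_k$ itself, which proves (1).

By \eqref{eq:rectify}, the coupling $(\mathrm{id},\phi^{\pik})_\sharp\mu$ has excess cost at most $B_k(\nu)$. Proposition~\ref{prop:cost}(3) then gives (2). Applying Proposition~\ref{prop:assign}(1) to this coupling and using \eqref{eq:product} gives (3).
\end{proof}

\end{document}
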